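# GENERATING A SUM EXACTLY FROM ITS MEAN AND A FEW OF ITS TERMS: BOUNDED SUMMANDS WITH POLYNOMIAL FOURIER DECAY

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the exact generation of $S=X_1+\cdots+X_n$ when the independent summands have unknown, possibly different, distributions that can only be sampled. Suppose that the summands lie in $[-1,1]$, that their characteristic functions obey a known bound $A|t|^{-\alpha}$, and that $E(S)$ is known. Then $S$ can be generated in expected time bounded independently of $n$. If the first $k$ moments of $S$ are known, the expected number of draws is $O(n^{-(k-1)/2})$, and this order cannot be improved in general.

For identically distributed summands we obtain a dichotomy. Consider a class defined by a range for the mean, a tail bound, and a nonincreasing bound $\psi(t)\ge 4/t$ on the characteristic function. Either the mean is known, the support is bounded and $\psi$ decays polynomially, or every exact method needs at least $n$ draws on average for some member of the class. Finally, for unbounded i.i.d. summands with polynomial Fourier decay that are attracted at a known polynomial rate to a symmetric stable law of known index, the time can still be kept bounded in probability.

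**Key words.** random variate generation, simulation of sums, characteristic functions, rejection method, Bernoulli factory, Edgeworth expansion, lower bounds

**AMS subject classification.** Primary 65C10

## 1. Introduction

We have $n$ subprograms, called *sources*. Each call of source $j$, called a *draw*, returns a fresh independent variate with law $\mu_j$ and characteristic function $\phi_j$. The laws are unknown. Our task is to produce one variate distributed as $S=X_1+\cdots+X_n$, where the $X_j$ are independent with laws $\mu_j$.

We use the customary idealized computer. It stores real numbers, and spends one unit of time on a draw, a uniform variate, a comparison, a truncation, an arithmetic operation or an elementary function. An algorithm is *exact* on a class if, for all inputs from that class, it halts almost surely and its output has precisely the law of $S$. The number of draws is denoted by $N$.

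The obvious method calls every source once and adds. The obvious shortcut returns a normal variate with an estimated variance. The shortcut is not exact, and with a bounded number of draws its error does not even tend to zero.

Devroye (1986a, §9) showed that i.i.d. sums can be generated in time essentially independent of $n$, in the sense that the time is bounded in probability. In his method the characteristic function $\phi$ can be evaluated, is real and convex on $[0,\infty)$, decays polynomially, and satisfies $1-\phi(t)\sim at^b$ at the origin. The integral of $\phi^n$ has to be known exactly. Methods based on local limit theorems are given in Devroye (1986b, Ch. XIV) and, for uniform summands, in Devroye (1988). For later generators based on characteristic functions, see Barabesi and Pratelli (2015). All of these need an analytic description of the law.

We ask whether such a description is needed at all. It turns out that one number, $E(S)$, can replace it. We keep only a weak form of Devroye's decay condition:

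$$|\phi(t)|\le A|t|^{-\alpha},\qquad t\ne0, \tag{1.1}$$

where $A,\alpha>0$ are known. Every density of total variation at most $A$ satisfies (1.1) with $\alpha=1$.

**THEOREM 1.1.** *Fix $A,\alpha>0$ and an integer $k\ge1$. There are an algorithm and a constant $C=C(A,\alpha,k)$ with the following property. Let $n\ge1$, and let $\mu_1,\dots,\mu_n$ be laws on $[-1,1]$ that satisfy (1.1). Given $n$ and $E(S),\dots,E(S^k)$, the algorithm is exact, its expected time is at most $C$, and*
$$E(N)\le C\,n^{-(k-1)/2}.$$

Thus, with only $E(S)$ known, the algorithm consults a bounded expected number of the $n$ sources, although each of them influences the law of the output. If the variance of $S$ is known too, it usually consults none. There is no preprocessing. The exponent is optimal (Lemma 7.4).

The hypotheses are a known mean, a bounded range, and polynomial decay. The next result shows that if any one of them is dropped, the obvious method cannot be improved at all. Let $I$ be an interval containing $0$. Let $\tau:[1,\infty)\to[0,1]$ and $\psi:(0,\infty)\to(0,\infty)$ be nonincreasing, with $\psi(t)\ge4/t$. The last condition keeps the class from being too thin. Let $\mathcal C(I,\tau,\psi)$ consist of all laws with

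$$E(X)\in I,\qquad P(|X|>y)\le\tau(y)\quad(y\ge1),\qquad|\phi(t)|\le\psi(t)\quad(t>0).$$

For i.i.d. summands, let $e_n$ be the infimum, over all algorithms exact on this class, of the supremum of $E(N)$ over the class.

**THEOREM 1.2.** *If*

(i) $I=\{0\}$,

(ii) $\tau(y)=0$ *for some $y$, and*

(iii) $\psi(t)=O(t^{-\alpha})$ *as $t\to\infty$ for some $\alpha>0$,*

*then $\sup_n e_n<\infty$. If one of* (i)–(iii) *fails, then $e_n=n$ for every $n$.*

Time that is bounded in probability survives for unbounded summands, even with heavy tails.

**THEOREM 1.3.** *Fix $A,\alpha,\beta>0$, $B\ge1$ and $0<b\le2$. Let $\mathcal S$ be the class of laws that satisfy (1.1) and, for some unknown $a\in[1/B,B]$,*
$$|1-\phi(t)-at^b|\le Bt^{b+\beta},\qquad0<t\le1. \tag{1.2}$$
*For i.i.d. summands there is an algorithm, using draws only, that is exact on $\mathcal S$ and satisfies*
$$\lim_{y\to\infty}\ \sup_{n\ge1}\ \sup_{\mu\in\mathcal S}P(\text{time}>y)=0.$$

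No convexity and no value or integral of $\phi$ is needed here. On the other hand, $b$ and the rate in (1.2) must be known, which Devroye's method does not require.

Several of our tools are borrowed. Rejection with a nonnegative unbiased estimator in place of the density is the principle of Devroye (1986a, §4). Related ideas underlie the exact simulation of diffusions; see Beskos et al. (2006) and, for recent work, Blanchet, Jin and Liu (2026). Simulating functions of an unknown probability is the Bernoulli factory problem of Keane and O'Brien (1994) and Nacu and Peres (2005). Its connection with estimators of restricted range is developed by Łatuszyński et al. (2011) and Jacob and Thiery (2015). The sample amplification of Axelrod et al. (2020) is similar in spirit to our problem, but it is approximate and concerns whole samples. We know of no earlier exact method that generates $S$ from $o(n)$ draws over a nonparametric class.

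The main step is to treat the whole Edgeworth expansion of the density of $S$, remainder included, as something to be estimated without bias. The Gaussian term gets an estimator that is surely bounded away from zero. The remainder gets one that is surely smaller than this lower bound. High frequencies and far tails do require calls to all the sources, but they are visited so rarely that the average cost stays bounded.

The tools are collected in §§2 and 3, and Theorem 1.1 is proved in §§4–6. Lower bounds are in §7, unbounded summands in §8, and an application in §9. Our constants are large, and we make no claim of practical speed.

## 2. Inequalities for characteristic functions

The facts in this section are classical. Throughout, put
$$T=\max\big(1,(4A)^{1/\alpha}\big),\qquad v=\frac{3}{16T^2}.$$

**LEMMA 2.1** (Cramér (1937)). *Under (1.1),*
$$|\phi(t)|\le\tfrac14(T/|t|)^\alpha\quad(|t|\ge T),\qquad|\phi(t)|\le1-\tfrac v2\min(t^2,T^2)\quad(t\in R).$$
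*Also, the variance is at least $v$.*

*Proof.* The first bound holds because $A\le T^\alpha/4$, and it implies the second for $|t|\ge T$.

Let $X'$ be an independent copy of $X$. Then $1-|\phi(t)|^2=E(1-\cos t(X-X'))$, so that $1-|\phi(2t)|^2\le4(1-|\phi(t)|^2)$. For $0<|t|\le T$, choose $l\ge0$ with $T\le2^l|t|<2T$. Then
$$1-|\phi(t)|^2\ge\tfrac34\,4^{-l}\ge vt^2.$$
This gives the second bound. The left side is at most $t^2\operatorname{Var}(X)$, which gives the last claim. ∎

**LEMMA 2.2.** *Let $|X|\le1$. For complex $|z|\le\frac12$ we have $E(e^{zX})=\exp\sum_{r\ge1}c_r(X)z^r$, where the series converges absolutely and*
$$c_r(X)=\sum_{l=1}^r\frac{(-1)^{l-1}}{l}\sum_{\substack{r_1+\cdots+r_l=r\\ r_i\ge1}}\ \prod_{i=1}^l\frac{E(X^{r_i})}{r_i!}. \tag{2.1}$$
*The absolute values of the numerical coefficients in (2.1) add up to at most $2^{r+1}$.*

*Proof.* Expand $\log(1+y)$ with $y=\sum_{r\ge1}E(X^r)z^r/r!$. The result is majorized term by term by the series of $-\log(2-e^{|z|})$. Its value at $|z|=\frac12$ is less than $2$. ∎

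**LEMMA 2.3** (Jensen's inequality and Hoeffding (1963)). *If $|X|\le1$ and $\lambda$ is real, then*
$$0\le\log E\big(e^{\lambda(X-E(X))}\big)\le\lambda^2/2.$$

## 3. Unbiased estimators and rejection

Let $\theta$ be a complex number that depends on the unknown laws. An *estimator* of $\theta$ is a subroutine that halts almost surely and returns $W$ with $E(W)=\theta$, for all admissible inputs. It has *bound* $M$ if $M$ is known and $|W|\le M$ always. Its *cost* is its expected time. If $\theta$ is real, we take $W$ real by discarding its imaginary part.

Different calls use fresh randomness. By Wald's equation, the expected time of a sequentially determined number of calls is therefore the expected number of calls times the cost of one. We need four standard constructions.

**(R1) Sums and products.** Add or multiply the results of independent calls. Bounds add or multiply, and costs add.

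**(R2) Integrals and series.** Let $\theta(y)$ have an estimator $W_y$ with bound $m(y)$, and let $M=\int m<\infty$. Generate $Y$ with density $m/M$ and return $MW_Y/m(Y)$. This estimates $\int\theta$ with bound $M$. Its cost is the average cost of $W_Y$ plus the time to generate $Y$. The latter has bounded expectation in all our uses. Series are handled in the same way.

**(R3) Thinning.** Let $W$ have bound $M\le M'$. With probability $M/M'$ call the estimator and return $(M'/M)W$. Otherwise return $0$. The mean is unchanged and the new bound is $M'$.

**(R4) Power series.** Let $W$ have bound $M$, and let $F(z)=\sum a_lz^l$ with $a_l\ge0$ and $F(M)<\infty$. Generate $K\ge1$ with $P(K=l)=a_lM^l/(F(M)-F(0))$, and return
$$F(0)+\big(F(M)-F(0)\big)\prod_{i=1}^K\frac{W_i}{M}.$$
(If $F(M)=F(0)$, return $F(0)$.) This estimates $F(\theta)$ with bound $F(M)$. *If $W\ge0$, its values lie in $[F(0),F(M)]$.* For the series used below, sequential search generates $K$ in time $O(K)$. For $F=\exp$ we have $E(K)=M/(1-e^{-M})\le1+M$.

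We also use the following result, which is Theorem 1 of Huber (2016) with $\epsilon=\frac12$.

**LEMMA 3.1.** *Let $C>1$ be known. From a coin with unknown success probability $p\le1/(2C)$, one can produce a coin with success probability $Cp$. This takes at most $19C$ flips on average, and a bounded number of operations per flip.*

It lets us turn knowledge about the mean of an estimator into a sure statement about its values.

**LEMMA 3.2** (confinement). *Let $\theta$ have an estimator with bound $M$. Suppose that $\theta$ always lies in a known closed disc or compact real interval $D$. For every $\varepsilon>0$ there is an estimator of $\theta$ whose values lie within distance $\varepsilon$ of $D$. On average it uses $O(1+(M/\varepsilon)^3)$ calls of the given estimator and other operations. It is real if $D$ is an interval.*

*Proof.* We may take $M=1$. Let $m=\lceil8/\varepsilon^2\rceil+1$, and let $\bar W$ be the average of $m$ calls. Let $\Pi$ be the nearest point of $D$ to $\bar W$, and put $\Delta=\bar W-\Pi$. Since $\theta\in D$,
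$$|\Delta|\le|\bar W-\theta|\le2,\qquad E|\Delta|\le m^{-1/2}.$$
Write $\Delta=\sum_{l=0}^3i^l\Delta_l$, where the $\Delta_l\in[0,2]$ are the positive and negative parts of its real and imaginary parts.

For a uniform $U$, the event $2U<\Delta_l$ has probability $E(\Delta_l)/2\le1/(2\sqrt m)$. Apply Lemma 3.1 with $C=\sqrt m$ to independent copies of this event. We get $B_l\in\{0,1\}$ with mean $\sqrt m\,E(\Delta_l)/2$. Return
$$\Pi+\frac2{\sqrt m}\sum_{l=0}^3i^lB_l,$$
omitting $l=1,3$ in the real case. The mean is $E(\Pi)+E(\Delta)=\theta$. The second term has modulus at most $\sqrt{8/m}\le\varepsilon$. The expected number of calls is at most $m(1+76\sqrt m)$. ∎

Rejection will be used in the following form; compare Devroye (1986a, §4 and Lemma 8.1).

**LEMMA 3.3.** *Suppose that a trial either fails or returns a value, and that for every Borel set $\Gamma$ it returns a value in $\Gamma$ with probability $P(Z\in\Gamma)/L$. Repeat it independently until a value is returned. That value is distributed as $Z$. The expected total time and number of draws are $L$ times those of one trial.*

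*Proof.* The number of trials is geometric with mean $L$. Sum the geometric series and apply Wald's equation. ∎

## 4. A representation for the density

We begin with the high frequencies. Boundedness of the summands is not needed for this.

**LEMMA 4.1.** *Let all $\phi_j$ satisfy (1.1), let $0<t_0\le1$, and let $\alpha(n-3)\ge2$. For every real $y$,*
$$\int_{|t|>t_0}e^{-ity}\prod_{j=1}^n\phi_j(t)\,dt$$
*has an estimator with bound $4T\exp(-nvt_0^2/4)$ and cost $O(nt_0^{-6})$. The implied constant depends on $A$ and $\alpha$ only.*

*Proof.* If $Y$ is a draw from source $j$, then $e^{itY}$ estimates $\phi_j(t)$ with bound $1$. Put $\eta=vt_0^2/4$. Lemmas 2.1 and 3.2 give better estimators of $\phi_j(t)$:

- for $t_0<|t|\le T$, where $|\phi_j(t)|\le1-2\eta$, one with bound $1-\eta$ and cost $O(\eta^{-3})$;
- for $|t|>T$, one with bound $\frac12(T/|t|)^\alpha$ and cost $O((|t|/T)^{3\alpha})$.

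Multiply over $j$ and apply (R2). The bound is at most
$$2T(1-\eta)^n+\frac{2T\,2^{-n}}{\alpha n-1}\le4Te^{-n\eta}.$$
Given that the sampled frequency exceeds $T$ in modulus, its density is proportional to $|t|^{-\alpha n}$. The mean of $(|t|/T)^{3\alpha}$ is then $(\alpha n-1)/(\alpha n-1-3\alpha)\le1+3\alpha$. This gives the cost. ∎

From here to the end of §6 we assume the hypotheses of Theorem 1.1. Implied constants depend only on $A,\alpha,k$, and can be computed from the proofs. We take $n\ge n_0(A,\alpha,k)$, with $n_0$ large enough for the inequalities below. Define
$$Z=\frac{S-E(S)}{\sqrt n},\qquad c_r=\frac1n\sum_{j=1}^nc_r(X_j),\qquad\sigma^2=2c_2,\qquad w=\sigma^{-2}.$$
The $r$th cumulant of $S$ is $n\,r!\,c_r$, so $c_1,\dots,c_k$ are known. By Lemma 2.1, $v\le\sigma^2\le1$. By (1.1), the characteristic function $\Phi$ of $Z$ is integrable, so $Z$ has a continuous density $f$. Let $\gamma$ be the normal density with mean $0$ and variance $\sigma^2$.

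**LEMMA 4.2.** *The number $c_r$ has an estimator with bound $2^{r+1}$ and cost $O(3^r)$.*

*Proof.* Pick one source uniformly at random and take $r$ draws $Y_1,\dots,Y_r$ from it. Evaluate (2.1) with $Y_i^{r_i}$ in place of $E(X^{r_i})$. There are $2^{r-1}$ terms, each computed in time $O(r)$. The bound comes from Lemma 2.2. ∎

**LEMMA 4.3** (the Gaussian term).

(a) *$e^{-\sigma^2u^2/2}$ has an estimator with bound $e^{-vu^2/4}$ and cost $O(1+u^2)$.*

(b) *$w$ has an estimator with values in $[1/2,2/v]$ and cost $O(1)$.*

(c) *$\gamma(x)$ has an estimator $\hat\gamma$ with cost $O(1+x^2)$ such that*
$$\tfrac14e^{-x^2/v}\le\hat\gamma\le v^{-1/2}e^{-x^2/4}. \tag{4.1}$$

*Proof.* By Lemmas 4.2 and 3.2, $\sigma^2$ has an estimator with values in $[v/2,2]$ and cost $O(1)$. Hence $z=1-\sigma^2/2$ has one with values in $[0,1-v/4]$.

For (a), write $e^{-\sigma^2u^2/2}=e^{-u^2}e^{u^2z}$ and use (R4). For (b), apply (R4) to $w=(2(1-z))^{-1}$.

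In the same way, $\sigma^{-1}=(2(1-z))^{-1/2}$ has an estimator with values in $[2^{-1/2},(2/v)^{1/2}]$ and cost $O(1)$. Next write
$$e^{-wx^2/2}=e^{-x^2/v}\exp\big((2/v-w)x^2/2\big).$$
By (b), the last exponent has an estimator with values in $[0,\,x^2/v-x^2/4]$. So (R4) gives an estimator of $e^{-wx^2/2}$ with values in $[e^{-x^2/v},e^{-x^2/4}]$ and cost $O(1+x^2)$. Multiply it by the estimator of $\sigma^{-1}$ and by $(2\pi)^{-1/2}$ to obtain (c). ∎

We now set up the Edgeworth expansion; see Petrov (1975) for its classical theory. For $1\le l\le m$ put
$$b_{m,l}=\frac1{l!}\sum_{\substack{m_1+\cdots+m_l=m\\ m_i\ge1}}\ \prod_{i=1}^lc_{m_i+2},\qquad P_m(z)=\sum_{l=1}^mb_{m,l}\,z^{m+2l},$$
and let $P_0=1$. There are $2^{m-1}$ products in $P_m$. By Lemma 4.2, each has an estimator with bound $2^{m+3l}\le16^m$ and cost $O(m3^m)$. Therefore
$$P_m(iu)\ \text{ has an estimator with bound }\ 32^m\max(1,|u|)^{3m}\ \text{ and cost }\ O(7^m). \tag{4.2}$$

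Let $u_0=n^{1/12}$. For $|u|\le u_0$, Lemma 2.2 and the exponential series give
$$\Phi(u)=\exp\Big(\sum_{r\ge2}n^{1-r/2}c_r(iu)^r\Big)=e^{-\sigma^2u^2/2}\sum_{m\ge0}n^{-m/2}P_m(iu). \tag{4.3}$$
The monomials of the $m$th term have total modulus at most $(32n^{-1/4})^m$, which justifies the rearrangement.

Define polynomials in $x$ and $w$ by $h_0=1$ and $h_{q+1}=wxh_q-\partial h_q/\partial x$. Then
$$\frac1{2\pi}\int e^{-iux}(iu)^qe^{-\sigma^2u^2/2}\,du=(-1)^q\gamma^{(q)}(x)=\gamma(x)h_q.$$
Put $Q_m(x)=\sum_lb_{m,l}h_{m+2l}$. This is a polynomial in $x,w,c_3,\dots,c_{m+2}$, of degree at most $3m$ in $x$. Finally, fix
$$J=\lceil8(k+1)/v\rceil+4k.$$

**LEMMA 4.4.** *For all $x$,*
$$f(x)=\gamma(x)\Big(1+\sum_{m=1}^{J-1}n^{-m/2}Q_m(x)\Big)+\rho(x), \tag{4.4}$$
*where $\rho(x)$ has an estimator with bound $O(n^{-J/4})$ and cost $O(1)$, uniformly in $x$. Each $Q_m(x)$ with $m<J$ has an estimator with bound $O((1+|x|)^{3J})$ and cost $O(1)$.*

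*Proof.* The claim about $Q_m$ follows from (R1) and Lemmas 4.2 and 4.3(b). By Fourier inversion and (4.3), formula (4.4) holds with $2\pi\rho=I_1+I_2-I_3$, where
$$I_1=\int_{|u|\le u_0}e^{-iux-\sigma^2u^2/2}\sum_{m\ge J}n^{-m/2}P_m(iu)\,du,$$
$$I_2=\int_{|u|>u_0}e^{-iux}\Phi(u)\,du,$$
$$I_3=\int_{|u|>u_0}e^{-iux-\sigma^2u^2/2}\sum_{m<J}n^{-m/2}P_m(iu)\,du.$$
In $I_1$ and $I_3$ we extend the integrand by zero to the whole line.

For $I_1$, apply (R2) to the pair $(u,m)$. By Lemma 4.3(a) and (4.2), we may use the bounding function $e^{-vu^2/4}(32n^{-1/4})^m$, $m\ge J$. Its total mass is $O(n^{-J/4})$. The sampled $u$ is normal and $m-J$ is geometric. The cost $O(1+u^2+7^m)$ has bounded mean as soon as $32n^{-1/4}\le1/14$.

For $|u|>u_0$, the integrand of $I_3$ has an estimator with cost $O(1+u^2)$ and bound
$$O\big(|u|^{3J}e^{-vu^2/4}\big)=O\big(e^{-vu_0^2/16}\,e^{-vu^2/8}\big).$$
So (R2) estimates $I_3$ with cost $O(1)$ and bound $O(e^{-vu_0^2/16})=O(n^{-J/4})$.

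Finally, $I_2$ is $\sqrt n$ times the integral of Lemma 4.1, with $t_0=n^{-5/12}$ and $y=E(S)+x\sqrt n$. It has an estimator with bound $4T\sqrt n\exp(-vn^{1/6}/4)$ and cost $O(n^{7/2})$. Thin this estimator to the bound $n^{-J/4}$. It is then executed with a probability that decreases faster than every power of $n$, so the cost becomes $O(1)$. ∎

*Remark 4.1.* (*Why the classical error bound is not enough.*) The Edgeworth theorem says that the number $\rho(x)$ is small. Lemma 4.4 says that every value of a cheap unbiased estimator of $\rho(x)$ is small. We need the second statement to obtain a valid acceptance probability.

## 5. The algorithm

Put
$$R=\sqrt{2(k+1)\log n},\qquad H(x)=2v^{-1/2}e^{-x^2/4}.$$
We treat the regions $|x|\le R$ and $|x|>R$ separately.

**LEMMA 5.1** (the center). *For $|x|\le R$, $f(x)$ has an estimator $\hat f(x)$ with values in $[0,H(x)]$ and cost $O(1+x^2)$. Its expected number of draws is $O\big(n^{-(k-1)/2}(1+|x|)^{3J}\big)$.*

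*Proof.* If $k=1$, let $\hat\gamma$ be as in Lemma 4.3(c). If $k\ge2$, then $\sigma$ is known and we take $\hat\gamma=\gamma(x)$, which also satisfies (4.1). In both cases
$$\hat\gamma\ge2\delta,\qquad\text{where }\ \delta=\tfrac18n^{-2(k+1)/v}.$$

Write the parenthesis in (4.4) as $1+Q'+Q''$, where $Q'$ collects the terms with $m\le k-2$. The number $Q'$ is known, and it is zero for $k\le2$. By Lemma 4.4, $|Q'|=O(n^{-1/2}(1+R)^{3J})$, which is at most $\frac14$ for $n\ge n_0$.

By the same lemma, $Q''$ has an estimator with cost $O(1)$ and bound
$$O\big(n^{-\max(1,k-1)/2}(1+|x|)^{3J}\big).$$
This too is at most $\frac14$. Thin the estimator to the bound $\frac14$, and call the result $\hat Q''$.

By the choice of $J$, the estimator of $\rho(x)$ has bound $O(n^{-k}\delta)$. Thin it to the bound $\delta$, and call the result $\hat\rho$. Using independent calls, return
$$\hat f(x)=\hat\gamma\,(1+Q'+\hat Q'')+\hat\rho.$$
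The mean is $f(x)$. The parenthesis lies in $[\frac12,\frac32]$, and $|\hat\rho|\le\hat\gamma/2$. Hence $0\le\hat f(x)\le2\hat\gamma\le H(x)$.

The cost is $O(1+x^2)$, which also proves the claim about draws for $k=1$. For $k\ge2$, draws occur only if one of the two thinned estimators is executed. These events have probabilities $O(n^{-(k-1)/2}(1+|x|)^{3J})$ and $O(n^{-k})$, and each execution costs $O(1)$. ∎

In the tails we use exponential tilting. Fix a sign $s=\pm1$ and put $\lambda=sR/\sqrt n$. By Lemmas 2.2 and 2.3,
$$E\big(e^{sRZ}\big)=e^{R^2\theta},\qquad\text{where }\ \theta=\sum_{r\ge2}c_r\lambda^{r-2}\in[0,\tfrac12].$$
For $n\ge n_0$ we have $|\lambda|\le1/12$. Lemma 4.2 and (R2) then estimate $\theta$ with bound $16$ and cost $O(1)$. By Lemma 3.2, $\theta+\frac14$ has an estimator with values in $[0,1]$ and cost $O(1)$. Now (R4) gives an estimator $W$, of cost $O(1+R^2)$, with
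$$E(W)=e^{R^2(\theta+1/4)},\qquad1\le W\le e^{R^2}. \tag{5.1}$$

**A1.** [*Tail of sign $s$.*]

> FOR $j=1,\dots,n$:
>
> &emsp;REPEAT Draw $Y_j$ from source $j$, and generate a uniform $U$.
>
> &emsp;UNTIL $U\le\exp(\lambda Y_j-|\lambda|)$.
>
> Set $Z'\leftarrow(Y_1+\cdots+Y_n-E(S))/\sqrt n$.
>
> Obtain $W$ as in (5.1), and a new uniform $U$.
>
> IF $sZ'>R$ and $U\le We^{-sRZ'}$ THEN return $Z'$ ELSE fail.

**LEMMA 5.2** (the tails). *Algorithm A1 has expected time $O(n)$. It returns a value in a Borel set $\Gamma$ with probability $e^{R^2/4}P(Z\in\Gamma,\ sZ>R)$.*

*Proof.* Each pass of the inner loop succeeds with probability at least $e^{-2}$, which gives the time. The accepted $Y_j$ are independent, with laws proportional to $e^{\lambda y}\mu_j(dy)$. Hence $Z'$ has density $e^{sRz-R^2\theta}f(z)$.

If $sz>R$, then $We^{-sRz}\le1$ by (5.1). So such a $z$ is accepted with probability $e^{R^2(\theta+1/4)-sRz}$. The product of the density and the acceptance probability is $e^{R^2/4}f(z)$. ∎

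**A2.** [*The generator.*]

> IF $n<n_0$ THEN call each source once and EXIT with the sum.
>
> Set $L\leftarrow\int H+2e^{-R^2/4}$, where $\int H=4\sqrt{\pi/v}$.
>
> REPEAT Choose one of three branches at random.
>
> &emsp;With probability $\int H/L$: generate a normal $x$ with mean $0$ and variance $2$, and a uniform $U$. Fail if $|x|>R$. Otherwise return $x$ if $UH(x)<\hat f(x)$, and fail if not.
>
> &emsp;With probability $e^{-R^2/4}/L$ each: run A1 with $s=1$, or with $s=-1$.
>
> UNTIL a value $z$ is returned.
>
> EXIT with $E(S)+z\sqrt n$.

## 6. Analysis of the algorithm

*Proof of Theorem 1.1.* The case $n<n_0$ affects only the constant $C$. Let $n\ge n_0$, and consider one trial of A2.

By Lemma 5.1, the trial returns a value in $\Gamma$ through the first branch with probability $L^{-1}\int_{\Gamma\cap[-R,R]}f$. By Lemma 5.2, it does so through the other two branches with probability $L^{-1}P(Z\in\Gamma,|Z|>R)$. The total is $P(Z\in\Gamma)/L$, so A2 is exact by Lemma 3.3.

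Since $e^{-R^2/4}=n^{-(k+1)/2}$, the same lemma bounds the expected time by
$$O\Big(\int(1+x^2)H(x)\,dx\Big)+O\big(n\cdot n^{-(k+1)/2}\big)=O(1).$$
It bounds the expected number of draws by
$$O\Big(n^{-(k-1)/2}\int(1+|x|)^{3J}H(x)\,dx\Big)+O\big(n\cdot n^{-(k+1)/2}\big)=O\big(n^{-(k-1)/2}\big).\qquad∎$$

*Example 6.1.* (*Weighted sums.*) Let the $X_j$ be i.i.d. on $[-1,1]$, with mean zero, and assume (1.1). Let $a_1,\dots,a_n$ be stored in an array, with $0<\varepsilon\le|a_j|\le1$ for a known $\varepsilon$. Then $a_jX_j$ satisfies (1.1) with $A\varepsilon^{-\alpha}$ in place of $A$. So $\sum a_jX_j$ can be generated exactly after reading a bounded expected number of the weights.

## 7. Lower bounds

In this section the summands are i.i.d. and computation is free. An algorithm has auxiliary randomness $\omega$ and reads an independent stream of draws $Y_1,Y_2,\dots$. The number $N$ is a stopping time, and the output is a measurable function of $(\omega,Y_1,\dots,Y_N)$. The algorithm may depend on $n$ in any way.

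Let $\mu$ be the uniform law on $[-\frac12,\frac12]$. A density of total variation $V$ has $|\phi(t)|\le V/|t|$. Thus $|\phi_\mu(t)|\le2/|t|$, and $\mu$ belongs to every class $\mathcal C=\mathcal C(I,\tau,\psi)$. In Lemmas 7.1–7.3 we fix $n$ and an algorithm that is exact on $\mathcal C$.

**LEMMA 7.1** (unknown mean). *If $I\ne\{0\}$, then $E_\mu(N)\ge n$.*

*Proof.* We use the information argument of Wald (1945). Let $\nu(dx)$ be proportional to $e^{\lambda x}\mu(dx)$. For small $\lambda\ne0$ of the appropriate sign, the mean of $\nu$ lies in $I$ and its density has variation at most $4$. So $\nu\in\mathcal C$.

Let $d\in(0,\infty)$ be the Kullback–Leibler divergence of $\mu$ from $\nu$, and assume $E_\mu(N)<\infty$. The algorithm halts under both laws. The likelihood ratio of $(\omega,Y_1,\dots,Y_N)$ is $\prod_{i\le N}(d\mu/d\nu)(Y_i)$, so by Wald's equation the divergence between its two laws is $E_\mu(N)\,d$.

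The divergence of $\mu^{*n}$ from $\nu^{*n}$ is exactly $nd$, because the likelihood ratio of $n$ draws is a function of their sum. Passing to the output cannot increase divergence. Hence $nd\le E_\mu(N)\,d$. ∎

**LEMMA 7.2** (unbounded range). *If $\tau(y)>0$ for all $y$, then $E_\mu(N)\ge n$.*

*Proof.* Modify a stream with law $\mu$ as follows. Independently for each draw, with probability $\varepsilon$, add $\pm2n$ with a fair random sign. The new law has mean zero and characteristic function $\phi_\mu(t)(1-\varepsilon+\varepsilon\cos2nt)$. It belongs to $\mathcal C$ if $0<\varepsilon\le\tau(2n+1)$.

Run the algorithm on both streams with the same $\omega$. The outputs agree unless one of the draws read in the unmodified run has been modified. This has probability at most $\varepsilon E_\mu(N)$.

The first output lies in $[-n/2,n/2]$ almost surely. By exactness, the second lies outside this interval with probability at least $n\varepsilon(1-\varepsilon)^{n-1}$. Therefore $E_\mu(N)\ge n(1-\varepsilon)^{n-1}$. Let $\varepsilon\downarrow0$. ∎

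**LEMMA 7.3** (slow decay). *If $\psi(t)$ is not $O(t^{-\alpha})$ for any $\alpha>0$, then $P_\mu(N\ge n)=1$.*

*Proof.* We construct a random law that looks like $\mu$ in $n-1$ draws, but whose $n$-fold convolution lives mostly on a very thin set. Obtaining Fourier decay on thin sets by randomization goes back to Salem (1951).

There are arbitrarily large $t$ with $\psi(t)\ge t^{-1/(7n+7)}$. For such a $t$, put $q=\lfloor t^{1/(2n+2)}\rfloor$ and $h=q^{-(n+1)}$. For large $q$,
$$\psi(h^{-2})\ge\psi(t)\ge(q+1)^{-2/7}\ge q^{-1/3}. \tag{7.1}$$
We let $q\to\infty$ along these values.

Let $\xi=(\xi_1,\dots,\xi_q)$ be i.i.d. with law $\mu$. Given $\xi$, let $\nu$ be the law of $s\xi_i+hV$. Here $s$ is a fair sign, $i$ is uniform on $\{1,\dots,q\}$, and $V$ has density $(1-|x|)_+$, all independent. Then $\nu$ is symmetric and supported in $[-1,1]$, and
$$\phi_\nu(t)=\Big(\frac{\sin(ht/2)}{ht/2}\Big)^2\ \frac1q\sum_{i=1}^q\cos(t\xi_i).$$

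We first show that $\nu\in\mathcal C$ with probability tending to one. For $t>h^{-2}$ we have $|\phi_\nu(t)|\le4/(ht)^2\le4/t\le\psi(t)$. For smaller $t$, consider
$$\Delta(t)=\frac1q\sum_i\cos(t\xi_i)-\phi_\mu(t).$$
This function is $1$-Lipschitz, and Hoeffding's inequality gives $P(|\Delta(t)|>q^{-1/3}/4)\le2\exp(-q^{1/3}/32)$. Take a union bound over a grid of mesh $1/q$ in $[0,h^{-2}]$, which has polynomially many points. It follows that the event
$$G=\Big\{\sup_{0\le t\le h^{-2}}|\Delta(t)|\le\tfrac12q^{-1/3}\Big\}$$
has probability tending to one. On $G$, (7.1) gives $|\phi_\nu(t)|\le2/t+\frac12q^{-1/3}\le\psi(t)$ for $0<t\le h^{-2}$. So $\nu\in\mathcal C$ on $G$.

Now run the algorithm on the stream $Y_l=s_l\xi_{i_l}+hV_l$. The event $F=\{N<n\}$ depends only on $\omega,Y_1,\dots,Y_{n-1}$. The indices $i_1,\dots,i_{n-1}$ are distinct except with probability at most $n^2/q$. Given distinct indices, and averaging over $\xi$, these draws are independent, and each has a law within total variation distance $h$ of $\mu$. Hence
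$$P(F)\ge P_\mu(N<n)-n^2/q-nh. \tag{7.2}$$

Let $\Gamma$ be the set of points within $nh$ of some sum $\pm\xi_{j_1}\pm\cdots\pm\xi_{j_n}$ with distinct indices. Then $\nu^{*n}(\Gamma)\ge1-n^2/q$. By exactness on $G$,
$$P(F,\ \text{output}\notin\Gamma)\le P(G^c)+n^2/q. \tag{7.3}$$

Finally, condition on $\omega$ and on $(s_l,i_l,V_l,\xi_{i_l})$ for $l<n$. This determines whether $F$ occurs and, if it does, the output. Each signed sum in the definition of $\Gamma$ contains some $\xi_j$ that has not been revealed. Its conditional density is therefore at most $1$, and it falls within $nh$ of the output with probability at most $2nh$. There are at most $(2q)^n$ such sums, so
$$P(F,\ \text{output}\in\Gamma)\le(2q)^n\,2nh=2^{n+1}n/q. \tag{7.4}$$
Letting $q\to\infty$ in (7.2)–(7.4) gives $P_\mu(N<n)=0$. ∎

*Proof of Theorem 1.2.* Suppose that (i)–(iii) hold, with $\tau(y_0)=0$. After division by $y_0$, all laws in the class lie on $[-1,1]$, have mean zero, and satisfy (1.1) with common constants. Apply Theorem 1.1 with $k=1$. If one of the conditions fails, Lemmas 7.1–7.3 give $e_n\ge n$, and direct summation gives $e_n\le n$. ∎

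**LEMMA 7.4** (optimality of the exponent). *Let $A=4$ and $\alpha=1$. For each $k\ge1$ there is $c>0$ such that, for all large $n$, every algorithm that is exact in the setting of Theorem 1.1 has $E_\mu(N)\ge cn^{-(k-1)/2}$.*

*Proof.* Let $\nu$ have density $1+\varepsilon\Lambda(2x)$ on $[-\frac12,\frac12]$, where $\Lambda$ is the Legendre polynomial of degree $k+1$. For a small fixed $\varepsilon>0$, this is a density of variation at most $4$. The first $k$ moments of $\mu$ and $\nu$ agree, and the moments of order $k+1$ differ. In particular, the algorithm is given the same numbers in both cases.

At $t=n^{-1/2}$ we have $\phi_\mu(t)^n\to e^{-1/24}$ and
$$n\big(\log\phi_\nu(t)-\log\phi_\mu(t)\big)\sim c'\,i^{k+1}n^{-(k-1)/2}$$
with a real $c'\ne0$. So $|\phi_\nu(t)^n-\phi_\mu(t)^n|\ge2cn^{-(k-1)/2}$ for some $c>0$ and all large $n$.

The event $N=0$, and the output on that event, depend on $\omega$ only. The same difference is therefore at most $2P_\mu(N\ge1)\le2E_\mu(N)$. ∎

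## 8. Unbounded summands

Call a family of random times *tight* if the probability of exceeding $y$ tends to zero uniformly over the family as $y\to\infty$. Times of bounded expectation are tight. By a union bound, a tight number of calls, whose times given the past are tight, takes a tight total time. Below, uniformity is always over $n$ and $\mu\in\mathcal S$, and constants depend only on the parameters of $\mathcal S$.

*Proof of Theorem 1.3.* Small $n$ are handled by direct summation, so let $n$ be large. Let $f$ now denote the density of $Z=n^{-1/b}S$.

*Step 1: the characteristic function near zero.* For $0<t\le1$ put $a(t)=(1-\phi(t))/t^b$, so that $|a(t)-a|\le Bt^\beta$. One draw estimates $a(t)$ with bound $2t^{-b}$. To get a bound free of $t$, put $t_j=\max(t,2^{-j})$ for $j\ge0$ and write
$$a(t)=a(1)+\sum_{j\ge0}d_j,\qquad d_j=a(t_{j+1})-a(t_j).$$
If $t\ge2^{-j}$, then $d_j=0$. Otherwise $t_j$ and $t_{j+1}$ lie in $[2^{-j-1},2^{-j}]$, and $|d_j|\le2B2^{-j\beta}$. By Lemma 3.2, $d_j$ has an estimator with bound $4B2^{-j\beta}$, whose cost is bounded in terms of $j$ alone. By (R2), with a geometric index $j$, the number $a(t)$ has an estimator with a constant bound and tight time, uniformly in $t$.

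Fix $t_*\in(0,1]$ with $Bt_*^\beta\le1/(4B)$ and $Bt_*^b\le\frac12$. For $t\le t_*$ we have $|B-a(t)|\le B-3/(4B)$. By Lemma 3.2, $B-a(t)$ has an estimator with bound $M=B-1/(2B)$ and tight time. Now
$$\phi(t)^n=F(B-a(t)),\qquad F(z)=(1-Bt^b+t^bz)^n,$$
and $F$ has nonnegative coefficients. So (R4) estimates $\phi(t)^n$ with bound $F(M)\le\exp(-nt^b/(2B))$. The index $K$ is a binomial variable conditioned to be positive, and $E(K)\le1+2Bnt^b$.

*Step 2: the density.* By inversion,
$$f(x)=\frac1\pi\operatorname{Re}\int_0^{t_*n^{1/b}}e^{-iux}\phi(un^{-1/b})^n\,du+\frac{n^{1/b}}{2\pi}\int_{|t|>t_*}e^{-itxn^{1/b}}\phi(t)^n\,dt.$$
For the first term use (R2) with the bounding function $\exp(-u^b/(2B))$ on $(0,\infty)$. Then $K$ has bounded mean. By Lemma 4.1, the second term has an estimator with an exponentially small bound and cost $O(n)$. Thinned to the bound $1$, it has cost $O(1)$. Hence $f(x)$ has an estimator with a constant bound and tight time, uniformly in $x$.

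*Step 3: positivity.* Let $g_a$ be the density with characteristic function $e^{-a|u|^b}$. It is continuous and positive. It is normal for $b=2$, and asymptotic to a positive multiple of $|x|^{-1-b}$ for $b<2$ (Zolotarev (1986)). By scaling, there is a constant $C_0$ such that, for all $a\in[1/B,B]$,
$$\ell(x):=C_0^{-1}e^{-C_0x^2}\le g_a(x)\le C_0(1+|x|)^{-1-b}=:h(x).$$

For $0<t\le t_*$, both $|\phi(t)|$ and $e^{-at^b}$ are at most $e^{-t^b/(2B)}$. Therefore
$$\big|\phi(t)^n-e^{-nat^b}\big|\le n\big(Bt^{b+\beta}+B^2t^{2b}\big)e^{-(n-1)t^b/(2B)}.$$
By Lemma 2.1, the frequencies $|t|>t_*$ contribute an exponentially small amount to the inversion integrals. It follows that
$$\sup_x|f(x)-g_a(x)|\le\varepsilon_n:=C_1n^{-\min(1,\beta/b)}$$
for a known constant $C_1$.

Put $R=(\log n)^{1/3}$. For large $n$ we have $\varepsilon_n\le\ell(R)/2$, so $f(x)\in[\ell(x)/2,\,3h(x)/2]$ for $|x|\le R$. Apply Lemma 3.2 with $\varepsilon=\ell(x)/2$. For $|x|\le R$ we obtain an estimator $\hat f(x)$ with values in $[0,2h(x)]$. On average it makes $O(1+\ell(x)^{-3})$ calls of the estimator of Step 2.

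*Step 4: rejection.* We have
$$p:=P(|Z|>R)\le q_n:=\int_{|x|>R}h+2R\varepsilon_n,$$
where $q_n$ is known and tends to zero. Let $L=2\int h+2q_n$, and use the following algorithm.

**A3.**

> REPEAT Choose one of two branches at random.
>
> &emsp;With probability $2\int h/L$: generate $x$ with density $h/\int h$, and a uniform $U$. Return $x$ if $|x|\le R$ and $2Uh(x)<\hat f(x)$. Otherwise fail.
>
> &emsp;With probability $2q_n/L$: flip a coin with success probability $p/(2q_n)$, and fail if it does not succeed. If it succeeds, generate copies of $Z$ by direct summation until one has $|Z|>R$, and return that copy.
>
> UNTIL a value $z$ is returned.
>
> EXIT with $n^{1/b}z$.

The coin comes from Lemma 3.1 with $C=1/(2q_n)$, each input flip being one direct summation. A trial returns a value in $\Gamma$ with probability $P(Z\in\Gamma)/L$. So A3 is exact by Lemma 3.3.

The number of trials has bounded mean, and the law of $x$ does not depend on $n$. Hence the total time spent in the first branch is tight.

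The expected number of visits to the second branch is $2q_n$, and each visit takes expected time $O(n/q_n)$. The total time spent there is thus zero with probability at least $1-2q_n$, and has expectation $O(n)$. Given $\epsilon>0$, the first fact handles all $n$ with $2q_n<\epsilon$. The second fact and Markov's inequality handle the finitely many others. So this time is tight as well. ∎

*Remark 8.1.* (*Expected time.*) The class $\mathcal C(\{0\},e^{-y},4/t)$ has uniformly bounded third absolute moments. By Lemma 2.1, its variances are bounded away from zero. It is therefore contained in a class $\mathcal S$ with $b=2$ and $\beta=1$. On it, the number of draws can be bounded in probability, while $e_n=n$ by Theorem 1.2. So the conclusion of Theorem 1.3 cannot in general be strengthened to bounded expected time.

## 9. Simulation of maxima

Let $S_m$ be the partial sums of an i.i.d. sequence, and let $M_n=\max(0,S_1,\dots,S_n)$. If a step is a service time minus an interarrival time, then $M_n$ has the law of the waiting time of customer $n+1$ in an initially empty GI/G/1 queue.

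**COROLLARY 9.1.** *Let the steps have an unknown law on $[-1,1]$ that satisfies (1.1), and let their mean be known. Then $(M_n,S_n)$ can be generated exactly in expected time $O(\log(n+1))$. If the variance is known as well, the expected number of draws is $O(1)$. The constants depend on $A$ and $\alpha$ only.*

*Proof.* We use the combinatorial lemma of Spitzer (1956). Let $x_1,\dots,x_n$ be real numbers and $\pi$ a uniform random permutation. The lemma states that $\max_{0\le m\le n}\sum_{i\le m}x_{\pi(i)}$ has the same law as $\sum_c(\sum_{i\in c}x_i)_+$, where $c$ runs over the cycles of $\pi$. (Its continuous-time analogue is used for simulation by González Cázares, Mijatović and Uribe Bravo (2022).)

The total sum does not depend on $\pi$. Hence $(M_n,S_n)$ is distributed as $(\sum_c(V_c)_+,\sum_cV_c)$, where, given the cycles, the $V_c$ are independent and $V_c$ is distributed as $S_{|c|}$.

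Generate the cycle lengths one at a time, each uniform on $\{1,\dots,r\}$ when $r$ elements remain. Generate each $V_c$ by A2. The expected number of cycles of length $m$ is $1/m$. By Theorem 1.1, the expected time is $O(\sum_{m\le n}1/m)$. With $k=2$, the expected number of draws is $O(\sum_{m\le n}m^{-3/2})=O(1)$. ∎
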